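# Random Reshuffling Is Exactly Twice as Slow as Stochastic Gradient Descent in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu (2026a) proved that Random Reshuffling (RR) dominates Stochastic Gradient Descent (SGD) in smooth convex optimization, where rates are compared up to constant factors. For stepsizes above $1/(nL)$, the regime opened by that work, the two rates have the same order. We ask which method wins this tie. Sampling without replacement reduces the variance of sums, so one would expect RR to win. We prove the opposite and find the exact price.

For $1/n\ll\eta L\ll1$ and any number of epochs $K$, the worst-case error of the averaged iterate is asymptotically $\frac{D^2}{2\eta nK}+\eta\sigma^2$ for RR and $\frac{D^2}{2\eta nK}+\frac12\eta\sigma^2$ for SGD. With optimally tuned constant stepsizes and $K=o(n)$, RR therefore needs twice as many gradients as SGD. Within one epoch, no schedule of stepsizes up to $1/L$ and no averaging rule removes this factor.

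## 1 Introduction

Consider minimizing $f=\frac1n\sum_{i=1}^nf_i$, where every $f_i$ is convex and $L$-smooth. SGD draws an independent index at each step, whereas RR passes through a fresh random permutation in each of $K$ epochs. Let $D$ bound the initial distance to a minimizer, and let $\sigma^2$ bound the gradient variance there. Liu (2026a) showed that RR with stepsize $\eta\le1/(6L)$ has error at most
$$
\frac{6D^2}{\eta nK}+51\min\{1,\eta nL\}\,\eta\sigma^2 .
$$
SGD has error of order $\frac{D^2}{\eta nK}+\eta\sigma^2$, and both orders are tight (Liu, 2026b).

These results rank the methods when $\eta nL\ll1$. When $\eta nL\gg1$, which includes the tuned stepsize whenever the dataset is large relative to the number of epochs, the ranking depends entirely on the constants.

Classical intuition favors RR. A sum sampled without replacement is smaller in the convex order than one sampled with replacement (Hoeffding, 1963), and the noise of RR cancels at the minimizer after every epoch. An iterate, however, is a nonlinear function of the noise. This raises the following question:

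*When RR and SGD have rates of the same order, which one has the smaller worst-case error?*

### 1.1 Our Contributions

The answer is SGD.

- We determine the leading constants of both methods for the averaged iterate, uniformly in $K$ (Theorem 1). The constants $6$ and $51$ above become $\frac12$ and $1$, and neither can be lowered. For SGD they are $\frac12$ and $\frac12$.
- The tuned errors are asymptotically $\sqrt2\,\sigma D/\sqrt{nK}$ for RR and $\sigma D/\sqrt{nK}$ for SGD (Corollary 1).
- For one epoch, the constant $\sqrt2$ is optimal over all deterministic stepsizes in $[0,1/L]$ and all averaging weights (Theorem 2).
- RR has the smaller noise term when $\eta nL<6$, and the factor two does not occur on coordinate-separable problems (Proposition 1).

### 1.2 Related Work

The closest works are Liu (2026a) and its extended version, Liu (2026b). The latter proves that the worst-case error of RR is at most a constant times that of SGD. We show that this constant is at least two.

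Exact worst-case domination does hold for strongly convex components with a common minimizer (HaoChen and Sra, 2019). Safran and Shamir (2021) showed that shuffling gives no gain in order on ill-conditioned problems with few epochs. De Sa (2020) and X. Liu (2026) constructed noise-free quadratic examples that favor SGD, but these compare the methods on single instances and do not compare their worst cases. Koren et al. (2022) proved a worst-case separation for nonsmooth losses. The exact constants of De Sa et al. (2026) concern Gaussian least squares, where shuffling once beats independent sampling.

Our upper bound symmetrizes the exchange argument of Nagaraj et al. (2019), Sherman et al. (2021) and Liu (2026a). Our lower bound uses two known ideas: successive projections can turn a vector with little loss of length (e.g., Evron et al., 2022), and nested convex sets generate descent curves (Manselli and Pucci, 1991).

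## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_\pm=\max\{\pm a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. The Bregman divergence of $h$ is $\mathrm B_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The projection onto a closed convex set $\mathcal C$ is $P_{\mathcal C}$.

**Assumptions.** Fix $n\ge2$, $L>0$ and $D,\sigma\ge0$. An *instance* consists of functions $f_1,\dots,f_n$ on a Euclidean space of any dimension and an initial point $x_1^1$, subject to the following conditions.

1. Every $f_i$ is convex and $L$-smooth.
2. The average $f$ has a minimizer $x_\star$, with value $f_\star$, and $\|x_1^1-x_\star\|\le D$.
3. The vectors $\xi_i=\nabla f_i(x_\star)$ satisfy $\frac1n\sum_i\|\xi_i\|^2\le\sigma^2$.

We use the following standard facts (Bauschke and Combettes, 2017).

**Lemma 1.** *If $h$ is convex and $L$-smooth, then $\|\nabla h(x)-\nabla h(y)\|^2\le2L\mathrm B_h(x,y)$, and $x\mapsto x-\eta\nabla h(x)$ is nonexpansive for $0\le\eta\le2/L$.*

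*If $\mathcal C$ is closed and convex, then $P_{\mathcal C}$ is nonexpansive, and $\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ is convex and $1$-smooth with gradient $x-P_{\mathcal C}x$. If $\mathcal C$ is also a cone, then $\|P_{\mathcal C}x\|^2=\|x\|^2-\operatorname{dist}^2(x,\mathcal C)$.*

## 3 Random Reshuffling versus Stochastic Gradient Descent

Both methods perform the updates
$$
x_k^{i+1}=x_k^i-\eta\nabla f_{\pi_k^i}(x_k^i),\qquad x_{k+1}^1=x_k^{n+1},\qquad i\in[n],\ k\in[K].
$$
Under RR, the $\pi_k$ are independent uniform permutations of $[n]$. Under SGD, all indices $\pi_k^i$ are independent and uniform. As in Liu (2026a), the output is $\bar x_K=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^nx_k^i$. Let $\mathcal E_{\mathsf{RR}}(\eta)$ and $\mathcal E_{\mathsf{SGD}}(\eta)$ be the suprema of $\mathbb E[f(\bar x_K)-f_\star]$ over all instances.

### 3.1 Exact Rates

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $M$, depending only on $\varepsilon$, such that for all $K\ge1$ and $M/n\le\eta L<1/9$,*
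$$
(1-\varepsilon)\left(\frac{D^2}{2\eta nK}+\eta\sigma^2\right)\le\mathcal E_{\mathsf{RR}}(\eta)\le\frac{D^2}{2\eta nK}+\frac{\eta\sigma^2}{1-9\eta L},
$$
$$
(1-\varepsilon)\left(\frac{D^2}{2\eta nK}+\frac{\eta\sigma^2}2\right)\le\mathcal E_{\mathsf{SGD}}(\eta)\le\frac{D^2}{2\eta nK}+\frac{\eta\sigma^2}{2(1-\eta L)}.
$$
*Both lower bounds remain valid up to $\eta L=1$, and the one for SGD needs only $\eta LnK\ge M$.*

The proof is given in Subsection 4.4. The upper bound for SGD is known (Cortild et al., 2025) and is included for comparison.

The main new statement is the lower bound for RR. Its instance has a dimension that depends only on $\varepsilon$, and its components differ only by linear terms. The factor two thus persists under the stronger assumption of uniformly bounded variance. Our threshold $M$ grows rapidly as $\varepsilon\to0$.

**Corollary 1.** *Fix $L,D,\sigma>0$, and let $n\to\infty$ with $1\le K=o(n)$. Then*
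$$
\inf_{0<\eta\le1/L}\mathcal E_{\mathsf{RR}}(\eta)=(\sqrt2+o(1))\frac{\sigma D}{\sqrt{nK}},\qquad
\inf_{0<\eta\le1/L}\mathcal E_{\mathsf{SGD}}(\eta)=(1+o(1))\frac{\sigma D}{\sqrt{nK}}.
$$

In other words, $2K$ epochs of RR carry the same asymptotic guarantee as $nK$ steps of SGD. For a single epoch, the loss cannot be attributed to the constant stepsize or to uniform averaging.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $M$ such that the following holds for $n\ge M$. Run one epoch of RR with any deterministic stepsizes $\eta_1,\dots,\eta_n\in[0,1/L]$, and output $\hat x=\sum_{i=1}^{n+1}w_ix_1^i$ for any deterministic probability vector $w$. Then some instance satisfies*
$$
\mathbb E[f(\hat x)-f_\star]\ge(1-\varepsilon)\frac{\sqrt2\,\sigma D}{\sqrt n}-\frac{M\sigma^2}{nL}.
$$

This covers warm-up, decaying schedules, suffix averaging and the last iterate. By Corollary 1, its constant is optimal.

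The next result shows that the reversal needs both a large stepsize and interaction between coordinates.

**Proposition 1.**

*(a) If $\eta L<1$, then*
$$
\mathcal E_{\mathsf{RR}}(\eta)\le\left(\frac{1+2\eta L}{\sqrt{1-\eta L}}+\sqrt{\frac6{n+1}}\right)^2\left(\frac{D^2}{2\eta nK}+\frac{\eta(n+1)L}{12}\,\eta\sigma^2\right).
$$

*(b) If every $f_i$ is a sum of functions of single coordinates and $\eta L<1/9$, then RR has error at most $\frac{D^2}{2\eta nK}+\big(\frac1{1-9\eta L}-\frac12\big)\eta\sigma^2$.*

For large $n$ and $K$, the coefficient of $\eta\sigma^2$ for RR is therefore below that of SGD when $\eta nL$ is a constant less than $6$. It approaches twice that of SGD as $\eta nL\to\infty$ with $\eta L\to0$.

## 4 Theoretical Analysis

Subsection 4.1 proves the upper bounds and identifies what a worst case must do. Subsection 4.2 states the two lemmas behind the construction. Subsection 4.3 derives the lower bounds, and Subsection 4.4 combines the results.

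### 4.1 Upper Bound: At Most Twice the Noise of SGD

**Lemma 2.** *The upper bounds in Theorem 1 hold for all $\eta L<1/9$.*

**Proof.** Draw $k\in[K]$ and $s,t\in[n]$ uniformly, independently of each other and of the algorithm. Put
$$
x=x_k^t,\qquad i=\pi_k^t,\qquad j=\pi_k^s,\qquad r=\|\nabla f_i(x)-\xi_i\|_2 .
$$
Expanding one update gives
$$
f_i(x)-f_i(x_\star)=\frac{\|x_k^t-x_\star\|^2-\|x_k^{t+1}-x_\star\|^2}{2\eta}+\frac\eta2\|\nabla f_i(x)\|^2-\mathrm B_{f_i}(x_\star,x).
$$
Taking expectations, telescoping and applying Lemma 1, we obtain for either method
$$
\mathbb Ef_i(x)-f_\star\le\frac{D^2}{2\eta nK}+\frac\eta2(\sigma+r)^2-\frac{r^2}{2L}.\tag{1}
$$
By convexity, $\mathbb Ef(\bar x_K)\le\mathbb Ef(x)$. Under SGD we have $\mathbb Ef(x)=\mathbb Ef_i(x)$, and maximizing (1) over $r$ proves its bound.

Under RR, let $x'$ be the iterate at position $t$ after exchanging positions $s$ and $t$ of $\pi_k$, and set $\Delta=x-x'$. The tuples $(x,x',i,j)$ and $(x',x,j,i)$ have the same law. Moreover, $j$ is uniform and independent of $(x,i)$.

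If $s\ge t$, then $\Delta=0$. If $s<t$, nonexpansiveness gives
$$
\|\Delta\|\le\eta\|\nabla f_j(x_k^s)-\nabla f_i(x_k^s)\|,
$$
and on this event $(x_k^s,i)$ and $(x_k^s,j)$ have the same law. Also,
$$
\mathbb E\big[\|\xi_j-\xi_i\|^2\mathbf 1_{s<t}\big]=\tfrac12\mathbb E\|\xi_j-\xi_i\|^2\le\sigma^2 .
$$
The triangle inequality, symmetry and Cauchy–Schwarz now give
$$
\|\Delta\|_2\le\eta(\sigma+2r),\qquad
\mathbb E\langle\xi_j,\Delta\rangle=\tfrac12\mathbb E\langle\xi_j-\xi_i,\Delta\rangle\le\tfrac12\eta\sigma(\sigma+2r).\tag{2}
$$
By smoothness of $f_j$ at $x'$,
$$
\mathbb E[f(x)-f_i(x)]=\mathbb E[f_j(x)-f_j(x')]
\le\mathbb E\langle\xi_j,\Delta\rangle+r\|\Delta\|_2+\frac L2\|\Delta\|_2^2
\le\frac{\eta(1+\eta L)}2(\sigma+2r)^2.
$$
Add this to (1) and write $A=\eta(1+\eta L/2)$. The terms that do not involve $D$ sum to at most
$$
A(\sigma+2r)^2-\frac{r^2}{2L}\le\frac{\sigma^2}{1/A-8L}\le\frac{\eta\sigma^2}{1-9\eta L}.\qquad\blacksquare
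$$

**Discussion.** Just after step $s$, the two trajectories differ by about $-\eta(\xi_j-\xi_i)$. Equality in (2) requires the difference to be about $+\eta(\xi_j-\xi_i)$ at time $t$. A worst case must therefore reverse almost every perturbation without shortening it, using only gradient steps on convex functions.

### 4.2 Two Core Lemmas

Given nested closed convex cones $\mathcal C_1\supseteq\dots\supseteq\mathcal C_J=\mathcal C$, define
$$
\Phi=P_{\mathcal C_J}\circ\dots\circ P_{\mathcal C_1}.
$$
This map is nonexpansive and positively homogeneous. It takes values in $\mathcal C$ and fixes every point of $\mathcal C$. The first lemma realizes it by gradient descent on a single function.

**Lemma 3.** *For every $\delta\in(0,1)$ there are $S>0$ and a convex $1$-smooth function $h$ with the following properties.*

- *The function $h$ is positively homogeneous of degree two, vanishes on $\mathcal C$, and is at least a positive multiple of $\operatorname{dist}^2(\cdot,\mathcal C)$.*
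- *Gradient descent on $h$ from any $x$, with stepsizes in $[0,1]$ summing to at least $S$, ends within $\delta\operatorname{dist}(x,\mathcal C)$ of $\Phi(x)$.*

The second lemma supplies the cones and the noise vectors.

**Lemma 4.** *For every $\gamma\in(0,1/20)$ there are nested cones as above, an integer $m\ge1/\gamma$, a number $c>0$, vectors $\kappa_1,\dots,\kappa_m$ with $\|\kappa_j\|^2\le1+\gamma$, and vectors $b_1,\dots,b_m\in\mathcal C$ with the following properties. Write $\ell(x)=-\frac1m\sum_j\langle\kappa_j,x\rangle$.*

*(a) The function $\ell$ is $1$-Lipschitz and positive on $\mathcal C\setminus\{0\}$, and $m\ell(b_j)\ge2-4\gamma$.*

*(b) If $a\ge0$ and $z$ is a nonnegative combination of $\{b_l:l\ne j\}$, then $\Phi(z+a\kappa_j)=z+ab_j$.*

*(c) For every $z_0\in\mathcal C$ and every ordering $j_1,\dots,j_m$ of $[m]$, the points $z_l=\Phi(z_{l-1}+\kappa_{j_l})$ satisfy*
$$
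\frac1m\sum_{l=0}^{m-1}\ell(z_l)\ge1-6\gamma+c\big(\|z_m\|^2-\|z_0\|^2\big).
$$

Both lemmas are proved in Appendix A.

To picture the construction, imagine $m$ particles touching the underside of a piston. Adding $\kappa_j$ throws particle $j$ one unit upward, and $\Phi$ reflects it to one unit below the piston. Under RR, the next particle has not yet moved in this epoch, so every throw delivers the maximal impulse of two. The value of $\ell$ is about twice the mean gap between the particles and the piston. It grows from $0$ to $2$ during an epoch, with average $1$.

### 4.3 Lower Bound: The Factor Two Is Attained

**The instance.** Fix $\gamma$ and take the objects from Lemma 4. Then fix $\delta\le1/(m+1)$ and take $h$ and $S$ from Lemma 3. In this subsection, $O(\cdot)$ hides constants that depend on $\gamma$ but not on $\delta$. The constants $c_1,c_2$ may depend on both. For $\sigma>0$ and $n\ge m$, define
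$$
f_i(x)=\begin{cases}Lh(x)-G\langle\kappa_i,x\rangle,&i\le m,\\ Lh(x),&i>m,\end{cases}
\qquad\text{where}\qquad\frac{mG^2}n=\frac{\sigma^2}{1+\gamma}.
$$
These functions are convex and $L$-smooth, and their gradient variance is at most $\sigma^2$ everywhere. Their average is $f=Lh+\frac{mG}n\ell$.

By Lemma 4(a) and compactness, $\|z\|=O(\ell(z))$ on $\mathcal C$. Hence $h+\ell$ is coercive and has a minimizer $x^\circ$. By homogeneity, $x_\star=\frac{mG}{nL}x^\circ$ minimizes $f$. We initialize at $x_\star$.

Let $\hat x$ be a convex combination of the iterates. Let $\hat y$ be the same combination for the trajectory started at $0$ with the same permutations. Nonexpansiveness gives $\|\hat x-\hat y\|\le\|x_\star\|$. Since $h\ge0$ and $f_\star\le f(0)=0$,
$$
f(\hat x)-f_\star\ge\frac{mG}n\ell(\hat y)-\frac{c_1\sigma^2}{nL}.\tag{3}
$$

Each iteration is a gradient step on $h$, followed by the addition of a multiple of $\kappa_i$ if the current index satisfies $i\le m$. We call this addition a *kick*. The kicks split an epoch into $m+1$ *runs* of gradient descent on $h$.

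**Lemma 5.** *If $\delta$ is small enough in terms of $\gamma$, there is $M$ such that, for all $K$ and all $M/n\le\eta L\le1$, RR on this instance satisfies $\mathbb E[f(\bar x_K)-f_\star]\ge(1-10\gamma)\eta\sigma^2$.*

**Proof.** Let $y_k^i$ be the iterates started at $0$, divided by $\eta G$. They take gradient steps on $h$ with stepsize $\eta L$ and receive the kicks $\kappa_j$. Put $n_0=\lceil S/(\eta L)\rceil$. Taking $M\ge(S+1)/\delta$ ensures $n_0\le\delta n$ and $n>m$.

*Step 1: the iterates stay near $\mathcal C$.* A gradient step does not increase the distance to any point of $\mathcal C$, and a kick increases it by at most $2$. Every epoch has a run of at least $n/(m+1)\ge n_0$ steps, to which Lemma 3 applies. Thus
$$
\operatorname{dist}(y_{k+1}^1,\mathcal C)\le\delta\operatorname{dist}(y_k^1,\mathcal C)+2m,
$$
and all iterates lie within $6m$ of $\mathcal C$.

*Step 2: one epoch follows Lemma 4(c).* Condition on the epochs before $k$. Let $t_1<\dots<t_m$ be the positions of the kicks and $j_1,\dots,j_m$ their indices. Set $t_0=0$, $t_{m+1}=n$, and
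$$
z_0=\Phi(y_k^1),\qquad z_l=\Phi(z_{l-1}+\kappa_{j_l}).
$$
Since $\|y_k^1-z_0\|\le2\operatorname{dist}(y_k^1,\mathcal C)$, all iterates of this epoch and all $z_l$ lie within $O(1)$ of $z_0$.

A run can be shorter than $n_0$ only if a kick lies within $n_0$ positions of another kick or of an end of the epoch. This has probability $O(\delta)$. Otherwise, Lemma 3, the nonexpansiveness of $\Phi$ and induction on $l$ show that run $l$ stays within $O(\delta)$ of $z_l$ after its first $n_0$ steps. These initial steps form an $O(\delta)$ fraction of the epoch. Therefore
$$
\mathbb E\Big[\frac1n\sum_{l=0}^m\ \sum_{t_l<i\le t_{l+1}}\|y_k^i-z_l\|\Big]=O(\delta),\qquad
\mathbb E\|y_{k+1}^1-z_m\|=O(\delta).\tag{4}
$$

*Step 3: summing over epochs.* With unconditional expectations, define
$$
A_k=\mathbb E\Big[\frac1m\sum_{l<m}\ell(z_l)\Big],\qquad U_k=\mathbb E\|\Phi(y_k^1)\|^2 .
$$
The positions $(t_l)$ are independent of the order $(j_l)$ and of the past, and hence of $(z_l)$. Also, $\mathbb E[t_{l+1}-t_l]=\frac{n+1}{m+1}$ for $l<m$. As $\ell(z_l)\ge0$, the first bound in (4) gives
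$$
\mathbb E\Big[\frac1n\sum_{i=1}^n\ell(y_k^i)\Big]\ge\frac m{m+1}A_k-O(\delta).\tag{5}
$$

Next, $\Phi$ fixes $z_m$, so
$$
\|\Phi(y_{k+1}^1)\|^2-\|z_m\|^2\le\|y_{k+1}^1-z_m\|\cdot O(1+\|z_0\|).
$$
The second bound in (4) holds conditionally on $z_0$, and $\mathbb E\|z_0\|=O(\mathbb E\ell(z_0))=O(A_k)$. Lemma 4(c) therefore yields
$$
A_k\ge1-6\gamma+c(U_{k+1}-U_k)-O(\delta)(1+A_k).
$$
Since $U_1=0$ and $U_{K+1}\ge0$, summing gives $\frac1K\sum_kA_k\ge1-6\gamma-O(\delta)$.

For small $\delta$, (5) now shows that the average of $\mathbb E\ell(y_k^i)$ over all $k$ and $i$ is at least $1-8\gamma$. By (3),
$$
\mathbb E[f(\bar x_K)-f_\star]\ge\left(\frac{1-8\gamma}{1+\gamma}-\frac{c_1}{\eta nL}\right)\eta\sigma^2 .
$$
Taking $M\ge c_1/\gamma$ completes the proof. $\blacksquare$

For general stepsizes and output weights, number the iterates consecutively and define
$$
\tau_i=\sum_{s<i}\eta_s,\qquad\tau=\sum_iw_i\tau_i .
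$$

**Lemma 6.** *In the setting of Theorem 2, if $\delta$ is small enough in terms of $\gamma$, the same instance satisfies*
$$
\mathbb E[f(\hat x)-f_\star]\ge(2-7\gamma)\frac{\sigma^2\tau}n-\frac{c_2\sigma^2}{nL}.
$$

**Proof.** Let $y^i$ be the unscaled iterates started at $0$, and put
$$
z^i=G\sum_{s<i:\ \pi^s\le m}\eta_sb_{\pi^s}.
$$
Lemma 4(a) gives $\mathbb E\ell(z^i)\ge(2-4\gamma)G\tau_i/n$.

Fix $i$ and stop the trajectory at $y^i$. For a kick at $s<i$, Lemma 4(b) gives $\Phi(z^s+G\eta_s\kappa_{\pi^s})=z^{s+1}$. Compare the subsequent run with the same run started from $z^s+G\eta_s\kappa_{\pi^s}$. By nonexpansiveness and Lemma 3, the kick and its run add at most $2\delta G\eta_s$ to the distance between the two sequences, provided the stepsizes of the run sum to at least $S/L$. In every case they add at most $4G\eta_s$, because $z^{s+1}\in\mathcal C$ and $\|b_j\|=\|\Phi(\kappa_j)\|\le2$.

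Split $[i-1]$ into at most $\lceil1/\delta\rceil$ consecutive blocks of length at most $\lceil\delta n\rceil$. Call a position *late* if the stepsizes after it in its block sum to less than $S/L$. The late positions in one block have total stepsize at most $(S+1)/L$.

A kick at any other position is followed by a sufficiently long run unless its block contains a second kick. That event has conditional probability at most $m\delta$. Each position holds a kick with probability $m/n$, so
$$
\mathbb E\|y^i-z^i\|\le\frac{mG}n\left((2+4m)\delta\tau_i+\frac{4\lceil1/\delta\rceil(S+1)}L\right).
$$
Choose $\delta$ so that $m(2+4m)\delta\le\gamma$. Use that $\ell$ is $1$-Lipschitz, average with the weights $w_i$, and apply (3) together with $\frac{2-5\gamma}{1+\gamma}\ge2-7\gamma$. $\blacksquare$

The corresponding statement for SGD is proved in Appendix B.

**Lemma 7.** *For every $\varepsilon>0$ there is $M$ such that, if $\eta L\le1$ and $\eta LnK\ge M$, SGD has error at least $(1-\varepsilon)\eta\sigma^2/2$ on some instance initialized at its minimizer.*

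### 4.4 Proofs of Theorems 1 and 2 and Corollary 1

The term involving $D$ comes from the Huber function, as in Drori and Teboulle (2014). Append a coordinate $u$, initialized at $D$, and add to every component
$$
\phi(u)=\max_{|v|\le a}\Big(uv-\frac{v^2}{2L}\Big),\qquad a=\frac D{2\tau+1/L}.
$$
This function is convex and $L$-smooth, has minimum $\phi(0)=0$, and adds no variance. Since $|\phi'|\le a$, the new coordinate of the output is at least $D-a\tau$. Under either sampling rule it contributes an additional error of at least
$$
a(D-a\tau)-\frac{a^2}{2L}=\frac{D^2}{4\tau+2/L}.\tag{6}
$$
When $\sigma=0$, this coordinate alone suffices below.

**Proof of Theorem 1.** Lemma 2 gives the upper bounds. For $\bar x_K$ we have $\tau\le\eta nK/2$, so (6) is at least $\frac{D^2}{2\eta nK+2/L}$. Add this to Lemma 5 with $\gamma=\varepsilon/20$ for RR, and to Lemma 7 for SGD. Then take $M\ge1/\varepsilon$. $\blacksquare$

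**Proof of Corollary 1.** For the upper bounds, take $\eta=D/(\sigma\sqrt{2nK})$ for RR and $\eta=D/(\sigma\sqrt{nK})$ for SGD.

For the lower bounds, fix $\varepsilon$. If $\eta nL\ge M$, apply Theorem 1 and the AM–GM inequality. Otherwise, (6) is at least $LD^2/(2MK+2)$, which is of larger order than $1/\sqrt{nK}$ because $K=o(n)$. $\blacksquare$

**Proof of Theorem 2.** Put $\tau'=\tau+\frac1{2L}$. By Lemma 6 and (6), the error is at least
$$
\frac{D^2}{4\tau'}+(2-7\gamma)\frac{\sigma^2\tau'}n-\frac{(c_2+1)\sigma^2}{nL}
\ge\sqrt{2-7\gamma}\,\frac{\sigma D}{\sqrt n}-\frac{(c_2+1)\sigma^2}{nL}.
$$
Take $\gamma=\varepsilon/20$ and $M\ge\max\{m,c_2+1\}$. $\blacksquare$

## 5 Conclusion and Future Work

For $1/n\ll\eta L\ll1$, the worst-case noise term of RR is asymptotically twice that of SGD. The domination of SGD by RR thus holds in order but is reversed in the leading constant. This is a worst-case statement and does not predict the behavior on typical data.

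Two questions remain open. The first is the exact constant at a fixed value of $\eta nL$, and with it the point where the ranking changes. The second is whether other schedules or outputs can reduce the factor two when $K\ge2$, a case that Theorem 2 does not cover.

## References

- H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- D. Cortild, L. Ketels, J. Peypouquet and G. Garrigos. New tight bounds for SGD without variance assumption: a computer-aided Lyapunov analysis. arXiv preprint, 2025.
- C. De Sa. Random reshuffling is not always better. *NeurIPS*, 2020.
- C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.
- Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
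- I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.
- J. HaoChen and S. Sra. Random shuffling beats SGD after finite epochs. *ICML*, 2019.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. *NeurIPS*, 2022.
- X. Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.
- Z. Liu. Random reshuffling dominates stochastic gradient descent. *COLT*, arXiv:2606.32005, 2026a.
- Z. Liu. Random reshuffling for smooth convex optimization: dominates stochastic gradient descent. arXiv:2611.07406, 2026b.
- P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 1991.
- K. Mishchenko, A. Khaled and P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
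- D. Nagaraj, P. Jain and P. Netrapalli. SGD without replacement: sharper rates for general smooth convex functions. *ICML*, 2019.
- I. Safran and O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. *NeurIPS*, 2021.
- U. Sherman, T. Koren and Y. Mansour. Optimal rates for random order online optimization. *NeurIPS*, 2021.

## Appendix A. Proofs of the Core Lemmas

### A.1 Proof of Lemma 3

For $\omega\in(0,1/2]$, let
$$
h=\frac12\sum_{l=1}^J\omega^l\operatorname{dist}^2(\cdot,\mathcal C_l).
$$
Convexity, smoothness and the first listed property follow from Lemma 1 and the definition.

Put $x_0=x$, $x_l=P_{\mathcal C_l}x_{l-1}$ and $R=\operatorname{dist}(x,\mathcal C)$. All segments $[x_{l-1},x_l]$ lie in the ball of radius $R$ about $P_{\mathcal C}x$. Their points are therefore within $R$ of every cone.

Fix $\Lambda>0$ and divide the steps into consecutive phases. Phase $l$ ends when its stepsizes first sum to at least $\Lambda\omega^{-l}$, so their sum is at most $(\Lambda+1)\omega^{-l}$.

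During phase $l$, compare with gradient descent on the $l$-th term alone, started at $x_{l-1}$. This sequence stays on $[x_{l-1},x_l]$ and ends within $e^{-\Lambda}R$ of $x_l$. The segment lies in all earlier cones, so the earlier terms of $h$ have zero gradient on it. The later terms have total gradient norm at most $2\omega^{l+1}R$.

Gradient steps on $h$ are nonexpansive, so these errors add. After $J$ phases, the distance to $x_J=\Phi(x)$ is at most
$$
J\big(e^{-\Lambda}+2(\Lambda+1)\omega\big)R .
$$
Further steps do not increase it, since $x_J$ minimizes $h$. Choose $\Lambda$ and then $\omega$ to make this at most $\delta R$, and set $S=(\Lambda+1)\sum_l\omega^{-l}$. $\blacksquare$

### A.2 Proof of Lemma 4

**Parameters.** Choose $N\ge3$ and $\beta>0$ such that $\rho=\cos^N(\pi/N)$ satisfies $\rho^2-16\beta^2\ge1-\gamma$. Let $Q=\frac2{\gamma(1-\rho)}$, and let $m$ be a perfect square with $\sqrt m\ge\frac{8Q}{\gamma\beta^2}$. Define
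$$
\theta=\frac{1+\rho}{1+\beta^2},\qquad\lambda=\theta-\frac{2(\theta-1)}{(m-1)\beta^2}.
$$
These choices give
$$
16\beta^2\le\gamma,\qquad(m-1)\beta^2\ge2/\gamma,\qquad2-\gamma\le\theta\le2,\qquad2-2\gamma\le\lambda\le2 .
$$

**Cones and vectors.** Write points as $x=(u,v,p,q)\in\mathbb R^{m-1}\times\mathbb R^m\times\mathbb R\times\mathbb R$, and let $e_p,e_q$ be the last two basis vectors. In the $u$-space, take unit vectors $s_1,\dots,s_m$ forming a regular simplex. Thus $\sum_js_j=0$ and $\langle s_i,s_j\rangle=-\frac1{m-1}$ for $i\ne j$. Set
$$
\nu_j=s_j-\beta e_p,\qquad\kappa_j=s_j-\lambda\beta e_q,\qquad b_j=(\theta-1)\Big(-s_j+\frac{e_p+e_q}{(m-1)\beta}\Big).
$$
Define the gaps $g_j(x)=-\langle\nu_j,x\rangle$, whose mean is $\bar g(x)=\beta p$. Note that $\ell(x)=\lambda\beta q$ and $1\le\|\kappa_j\|^2\le1+\gamma$.

For $l\in[N]$, let $W_l\subset\mathbb R^2$ be the closed cone of polar angles $[l\pi/N,\pi]$. Define
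$$
\mathcal C_l=\Big\{x:\big(\langle\nu_j,x\rangle/\|\nu_j\|,\ v_j\big)\in W_l\text{ for all }j\Big\},\qquad\mathcal C=\mathcal C_{N+1}=\mathcal C_N\cap\{p=q\}.
$$
These are nested closed convex cones, and $\mathcal C=\{v=0,\ p=q,\ g_j\ge0\text{ for all }j\}$.

Direct computation gives $g_i(b_j)=0$ for $i\ne j$ and $g_j(b_j)=\frac{m(\theta-1)}{m-1}$. In particular, $b_j\in\mathcal C$.

**Proof of (a).** The Lipschitz constant of $\ell$ is $\lambda\beta\le1$. On $\mathcal C$ we have $\ell=\lambda\bar g\ge0$. Equality forces every gap to vanish, so $p=q=0$ and $u=0$. Finally, $m\ell(b_j)\ge\lambda(\theta-1)\ge2-4\gamma$.

**One kick.** Let $x\in\mathcal C$, $g=g_j(x)$ and $\tilde g=\min\{g,1\}$. Adding $\kappa_j$ lowers the $j$-th gap by one and raises the other gaps. If $g\ge1$, the first $N$ projections do nothing.

If $g<1$, the $j$-th pair of coordinates in the definition of $\mathcal C_l$ equals $(\zeta,0)$, where $\zeta=(1-g)/\|\nu_j\|\le1$. Project successively onto the $j$-th constraints alone. Each projection turns this pair by $\pi/N$ and multiplies its length by $\cos(\pi/N)$, so it ends at $(-\rho\zeta,0)$.

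Throughout this process, the total displacement along $\nu_j$ is a nonpositive multiple of $\nu_j$. For $i\ne j$ we have $\langle\nu_i,\nu_j\rangle=\beta^2-\frac1{m-1}\ge0$, so $g_i$ stays nonnegative, and $v_i$ stays zero. The other constraints thus remain satisfied, and these are the true projections onto $\mathcal C_1,\dots,\mathcal C_N$.

In both cases, the first $N$ projections produce
$$
y=x+\kappa_j-\theta(1-\tilde g)\nu_j\in\mathcal C_N .
$$
Let $\Pi$ be the orthogonal projection onto $\{p=q\}$. Then $P_{\mathcal C}=P_{\mathcal C}\Pi$, and our choice of $\lambda$ gives $\Pi(\kappa_j-\theta\nu_j)=b_j$. Hence
$$
\Phi(x+\kappa_j)=P_{\mathcal C}\,\Pi\big(x+b_j+\theta\tilde g\nu_j\big).\tag{7}
$$

**Proof of (b).** Here $g_j(z)=0$, so the claim follows from (7) and homogeneity.

**Two inequalities.** Let $z\in\mathcal C$ satisfy $g_j(z)=0$. Using (7), $\theta\|\nu_j\|^2=1+\rho$, $\tilde g\le g$ and $\theta\ge1$, we get
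$$
\|\Phi(x+\kappa_j)-(z+b_j)\|^2\le\|x-z+\theta\tilde g\nu_j\|^2\le\|x-z\|^2-(1-\rho)\tilde gg.\tag{8}
$$

For the second inequality, note that $\langle x,\kappa_j\rangle=-g-(\lambda-1)\bar g(x)\ge-g-\bar g(x)$. The first $N$ projections reduce the squared norm by at most $1-\rho^2$. The coordinates $p$ and $q$ of $y$ differ by at most $4\beta$, and replacing $q$ by $p$ moves $y$ into $\mathcal C$. By Lemma 1, the last projection therefore reduces the squared norm by at most $16\beta^2$. Consequently,
$$
\|\Phi(x+\kappa_j)\|^2\ge\|x\|^2-2g-2\bar g(x)+1-\gamma.\tag{9}
$$

**Proof of (c).** Write
$$
a_l=g_{j_l}(z_{l-1}),\qquad Z=\frac1m\sum_{l<m}\bar g(z_l),\qquad E=\|z_m\|^2-\|z_0\|^2 .
$$
Summing (9) gives
$$
2mZ+2\sum_la_l\ge m(1-\gamma)-E.\tag{10}
$$

At step $l$, apply (8) with $z=b_{j_1}+\dots+b_{j_{l-1}}$. This is valid because no index repeats. With $b=\sum_jb_j=\frac{m(\theta-1)}{(m-1)\beta}(e_p+e_q)$, summation gives
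$$
(1-\rho)\sum_la_l\min\{a_l,1\}\le\|z_0\|^2-\|z_m-b\|^2\le-E+2\langle z_m,b\rangle\le-E+\frac8{\beta^2}\bar g(z_m).
$$
Every $a\ge0$ satisfies $a\le\gamma+a\min\{a,1\}/\gamma$. Substituting into (10), we obtain
$$
2mZ+\frac{8Q}{\beta^2}\bar g(z_m)\ge m(1-3\gamma)+(Q-1)E.
$$

One kick changes $\bar g$ by at most $\beta\|\kappa_j\|\le1$. Comparing $z_m$ with each of the preceding $\sqrt m$ points and averaging gives $\bar g(z_m)\le\sqrt m\,(1+Z)$. By the choice of $m$,
$$
(2+\gamma)Z\ge1-4\gamma+\frac{Q-1}mE .
$$
Multiply by $\lambda/(2+\gamma)$. Since $\ell=\lambda\bar g$ on $\mathcal C$ and $\frac{(2-2\gamma)(1-4\gamma)}{2+\gamma}\ge1-6\gamma$, claim (c) follows with $c=\frac{\lambda(Q-1)}{(2+\gamma)m}$. $\blacksquare$

## Appendix B. Remaining Proofs

### B.1 Proof of Lemma 7

We may assume $\sigma>0$. Here $O(\cdot)$ hides absolute constants. Let $\gamma\in(0,1)$, $R=\sigma\sqrt{\eta/L}$, $a=\gamma LR$ and $T=nK$, and assume $\eta LT\ge\gamma^{-3}$.

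Choose numbers $\zeta_1,\dots,\zeta_n\in[-2\sigma,2\sigma]$ with mean zero and mean square $\sigma^2$. Set
$$
f_i(x)=\frac L2x_-^2+(a+\zeta_i)x
$$
and initialize at $x_\star=-\gamma R$. Since $f_\star\le0$, the error is at least $a\,\mathbb E\bar x_K$.

Write the iterates as $x_0,\dots,x_T$, and let $\zeta$ denote the number drawn at the current step. We have $(1-\eta L)x\le x+\eta Lx_-\le x_+$. By induction, $u_t\le x_t\le v_t$, where
$$
u_{t+1}=(1-\eta L)u_t-\eta(a+\zeta),\quad u_0=x_\star,\qquad v_{t+1}=\big(v_t-\eta(a+\zeta)\big)_+,\quad v_0=0 .
$$
The variable $u_t-x_\star$ is a weighted sum of independent copies of $\zeta$, whose squared weights sum to at most $\eta/L$. Hence $\mathbb Eu_t^4=O(R^4)$.

The variable $v_t$ has the law of the running maximum of a random walk with increments $-\eta(a+\zeta)$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give $\Pr(v_t>y)\le e^{-\gamma y/(2R)}$. Therefore
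$$
\mathbb E(x_t)_-^4=O(R^4),\qquad\mathbb Ex_t^2=O(R^2/\gamma^2).
$$

Let $X=x_t$ for a uniform $t\in\{0,\dots,T-1\}$. Telescoping the first moment gives
$$
\mathbb EX_-=\frac aL+\frac{\mathbb E[x_T-x_0]}{\eta LT}=O(\gamma R).
$$
By Hölder's inequality, $\mathbb EX_-^2\le(\mathbb EX_-)^{2/3}(\mathbb EX_-^4)^{1/3}=O(\gamma^{2/3}R^2)$. Telescoping the second moment, with $xf'(x)=ax+Lx_-^2$ and $LR^2=\eta\sigma^2$, gives
$$
a\,\mathbb EX\ge\frac{\eta\sigma^2}2-L\,\mathbb EX_-^2-\frac{\mathbb Ex_T^2}{2\eta T}\ge\Big(\frac12-O(\gamma^{2/3})\Big)\eta\sigma^2 .
$$
Choose $\gamma$ small in terms of $\varepsilon$. $\blacksquare$

### B.2 Proof of Proposition 1

We keep the notation from the proof of Lemma 2.

**(a)** We follow the second bound of Liu (2026a), which uses the virtual sequence of Mishchenko et al. (2020), and track the constants. Let $y_k^t=x_\star-\eta\sum_{l<t}\xi_{\pi_k^l}$, which equals $x_\star$ at both ends of every epoch. Write $B_i(x)=\mathrm B_{f_i}(x,x_\star)$. Convexity and $\|\nabla B_i\|^2\le2LB_i$ give
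$$
\|x_k^{t+1}-y_k^{t+1}\|^2\le\|x_k^t-y_k^t\|^2-2\eta(1-\eta L)B_i(x_k^t)+2\eta B_i(y_k^t).
$$
Here $B_i(y_k^t)\le\frac L2\|y_k^t-x_\star\|^2$, and the variance formula for sampling without replacement gives
$$
\mathbb E\|y_k^t-x_\star\|^2\le\frac{\eta^2\sigma^2}n\sum_{l=0}^{n-1}\frac{l(n-l)}{n-1}=\frac{\eta^2(n+1)\sigma^2}6 .
$$
Put $U=\frac{D^2}{2\eta nK}+\frac{\eta^2(n+1)L\sigma^2}{12}$ and $V=\mathbb EB_i(x)=\mathbb EB_j(x')$. Telescoping yields $(1-\eta L)V\le U$.

Each $\sqrt{B_j}$ is $\sqrt{L/2}$-Lipschitz, and $r^2\le2LV$. The first bound in (2), which needs only $\eta L\le2$, therefore gives
$$
\sqrt{\mathbb Ef(x)-f_\star}=\sqrt{\mathbb EB_j(x)}\le\sqrt V+\sqrt{L/2}\,\|\Delta\|_2\le(1+2\eta L)\sqrt V+\eta\sigma\sqrt{L/2}.
$$
The last term is at most $\sqrt{6U/(n+1)}$, which proves (a).

**(b)** In each coordinate, a gradient step is nondecreasing and $1$-Lipschitz. For $s<t$ we thus have
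$$
\Delta=-\eta H\big(\nabla f_j(x_k^s)-\nabla f_i(x_k^s)\big),
$$
where $H$ is a random diagonal matrix with entries in $[0,1]$. The term $-\eta\langle\xi_j-\xi_i,H(\xi_j-\xi_i)\rangle$ is nonpositive, so the second bound in (2) improves to $\eta\sigma r$. This saves exactly $\eta\sigma^2/2$ in the rest of the proof of Lemma 2. $\blacksquare$
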